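\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{abstract}
We give a short proof of Okamura's six theorems on the maximum likelihood estimator of location for the Pearson Type VII distribution: strong consistency, asymptotic normality, the law of the iterated logarithm, Bahadur efficiency with moderate deviations, integrability, and the limit of the normalized variance.
The multiple roots of the likelihood equation are handled by one inequality, obtained by applying the fundamental theorem of calculus to the square root of the likelihood ratio.
One Taylor expansion then reduces the limit theorems to those for an average of bounded independent random variables.
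The argument also gives the optimal threshold for the exponent in the tail bound.
\end{abstract}

\title[The Pearson Type VII location estimator]{A short proof of the asymptotics of the maximum likelihood estimator in the Pearson Type VII location model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Pearson Type VII distribution, Cauchy distribution, maximum likelihood estimator, Hellinger affinity, Bahadur efficiency}
\subjclass[2020]{Primary 62F12; Secondary 60F10}
\maketitle

\section{Introduction}\label{sec:intro}

The Pearson Type VII distributions are the rescaled Student distributions, and the Cauchy distribution is the best known among them.
Their log-likelihood is not concave in the location parameter.
In the Cauchy case, Reeds \cite{Reeds} showed that false local maxima occur with a probability which does not vanish as the sample grows.
A study of the maximum likelihood estimator must therefore locate the global maximum among all the critical points.

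Bai and Fu \cite{BaiFu} did this for the Cauchy distribution and proved Bahadur efficiency.
Okamura \cite{Okamura} treated the whole family and obtained the six theorems below.
His proofs combine Fr\'echet means, the deviation means of Barczy and P\'ales \cite{BarczyPales}, and the discretization estimates of \cite{BaiFu}, in about twenty lemmas and propositions.
Barnes and Dytso \cite{BarnesDytso} have since used a covering argument to obtain exponential consistency and convergence of moments in a class of models containing this one, but they maximize over a compact parameter set.
There are also general theories which allow several local maxima; see Ibragimov and Has'minskii \cite{IH} for tail bounds and moments, Pinelis \cite{Pinelis} for the rate of normal approximation, and Ermakov \cite{Ermakov2026} for moderate deviations.

The purpose of this paper is to derive all six theorems from two short lemmas and one proposition, without appealing to any result of these works.
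We need no discretization or covering, no uniform law of large numbers, no analysis of the expected log-likelihood, and no local uniqueness of the root.

The ideas behind the proof are classical.
Controlling the estimator through the square root of the likelihood ratio and the Hellinger affinity is the method of \cite[Chapter I]{IH}, also used in \cite{Pinelis}.
The device of bounding the supremum of a power of the likelihood ratio by the integral of its derivative can be found in Borovkov \cite[Chapter 2]{Borovkov}.
The Taylor expansion goes back to Cram\'er \cite{Cramer}, and it is used outside an event of exponentially small probability in \cite{Pinelis, BarnesDytso}.
Our contribution is to observe that a bounded score reduces the global step to a few lines (Lemma \ref{lem:key}), and that a single bound on a \emph{relative} error (Proposition \ref{prop:relative}) then serves for every limit theorem.

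The setting is as follows.
Fix $m > 1/2$, normalize the known scale to $1$, and let
\[ f(x) \coloneqq c_m (1+x^2)^{-m}, \qquad c_m \coloneqq \frac{1}{B(1/2, m-1/2)}, \]
where $B$ denotes the beta function.
Let $X_1, X_2, \dots$ be independent and identically distributed (i.i.d.) with density $f(\cdot - \theta)$.
By $\hat{\theta}_n$ we mean any measurable choice of a global maximizer of $t \mapsto \prod_{i=1}^{n} f(X_i - t)$ over $\mathbb{R}$.
The Fisher information of one observation is
\begin{equation}\label{eq:I}
I \coloneqq \int_{\mathbb{R}} \frac{f'(x)^2}{f(x)}\, dx = 4m^2\, \frac{B(3/2, m+1/2)}{B(1/2, m-1/2)} = \frac{m(2m-1)}{m+1}.
\end{equation}

The theorems are numbered as in \cite{Okamura}.

\begin{Thm}[Strong consistency]\label{thm:SLLN}
Almost surely, $\hat{\theta}_n \to \theta$ as $n \to \infty$.
\end{Thm}

The next two results describe the fluctuations around the limit.

\begin{Thm}[Asymptotic normality]\label{thm:CLT}
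The law of $\sqrt{n}(\hat{\theta}_n - \theta)$ converges weakly to the normal distribution $N(0, 1/I)$.
\end{Thm}

\begin{Thm}[Law of the iterated logarithm]\label{thm:LIL}
Almost surely,
\[ \limsup_{n \to \infty} \sqrt{\frac{n}{\log\log n}}\, (\hat{\theta}_n - \theta) = \sqrt{\frac{2}{I}}. \]
\end{Thm}

Larger deviations are governed by the same constant.
Part (i) below is equivalent to the pair of inequalities in \cite[Theorem 1.4 (i)]{Okamura}, and for $m=1$ it goes back to \cite{BaiFu}.

\begin{Thm}[Bahadur efficiency and moderate deviation]\label{thm:BH}
\leavevmode

\noindent\textup{(i)} We have
\[ \lim_{\epsilon \to +0}\, \limsup_{n \to \infty} \left| \frac{\log P(|\hat{\theta}_n - \theta| > \epsilon)}{n \epsilon^2} + \frac{I}{2} \right| = 0. \]

\noindent\textup{(ii)} If $\epsilon > 0$, $0 < a_n \to \infty$ and $a_n/\sqrt{n} \to 0$, then
\[ \lim_{n \to \infty} \frac{\log P(|\hat{\theta}_n - \theta| > \epsilon/a_n)}{n/a_n^2} = -\frac{I \epsilon^2}{2}. \]
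\end{Thm}

Far from $\theta$, the tail probability decays polynomially.
Put
\[ \kappa_m \coloneqq \min\{m,\, 2m-1\}. \]

\begin{Thm}[Integrability]\label{thm:integrability}
Let $0 < \beta < \kappa_m$.
There are $r_0 > 0$ and $N \ge 1$, depending only on $m$ and $\beta$, such that
\[ P(|\hat{\theta}_n - \theta| > r) \le r^{-\beta n}, \qquad r \ge r_0, \ n \ge N. \]
Consequently, $\hat{\theta}_n \in L^p$ whenever $n \ge N$ and $0 < p < \beta n$.
\end{Thm}

The statement in \cite{Okamura} is the case $\beta = \ell - \ell^2/4$ and $p = \beta n - 1$, where $\ell = \min\{1, (2m-1)/4\}$.
It is covered because $\ell < \kappa_m$.
For the Cauchy distribution that value of $\beta$ is $15/64$, while $\kappa_1 = 1$.
Remark \ref{rem:sharp} shows that no $\beta > \kappa_m$ is admissible.

Finally, the mean squared error attains the Cram\'er--Rao bound in the limit.

\begin{Thm}[Variance asymptotics]\label{thm:AE}
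As $n \to \infty$, $n E[(\hat{\theta}_n - \theta)^2] \to 1/I$.
\end{Thm}

Apart from elementary facts, we use four textbook theorems.
Let $Y_1, Y_2, \dots$ be i.i.d.\ with $|Y_1| \le b < \infty$, mean $0$ and variance $v > 0$, and let $\bar{Y}_n \coloneqq n^{-1} \sum_{i=1}^{n} Y_i$.
\begin{itemize}
\item Hoeffding's inequality \cite{Hoeffding}: $P(|\bar{Y}_n| > x) \le 2 e^{-n x^2/(2b^2)}$ for $x > 0$.
\item The central limit theorem: $\sqrt{n}\, \bar{Y}_n$ converges in law to $N(0,v)$.
\item The law of the iterated logarithm \cite{HW}: almost surely,
\[ \limsup_{n \to \infty} \sqrt{n/\log\log n}\; \bar{Y}_n = \sqrt{2v}. \]
\item The moderate deviation theorem \cite[Theorem 3.7.1]{DZ}: if $0 < x_n \to 0$ and $n x_n^2 \to \infty$, then
\begin{equation}\label{eq:MD-iid}
\lim_{n \to \infty} \frac{\log P(|\bar{Y}_n| > x_n)}{n x_n^2} = -\frac{1}{2v}.
\end{equation}
\end{itemize}

Sections \ref{sec:SLLN}--\ref{sec:AE} prove the theorems in order.
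Since $\hat{\theta}_n - \theta$ maximizes the likelihood of the sample $(X_i - \theta)_{i \le n}$, we take $\theta = 0$ from now on.
No constant will depend on the choice of the maximizer.
We call a sequence \emph{exponentially small} if it is $O(e^{-\gamma n})$ for some $\gamma > 0$.

\section{Proof of Theorem \ref{thm:SLLN}}\label{sec:SLLN}

The idea is that the likelihood cannot have a narrow peak, because the score is bounded.
A maximizer beyond $r$ therefore forces the square root of the likelihood ratio to have an integral of order at least $1/n$ over $(r,\infty)$.
The expectation of this integral is given by the Hellinger affinity
\[ A(t) \coloneqq \int_{\mathbb{R}} \sqrt{f(x) f(x-t)}\, dx = A(-t). \]

\begin{Lem}\label{lem:key}
For all $n \ge 1$ and $r > 0$,
\[ P(|\hat{\theta}_n| > r) \le mn \int_r^{\infty} A(t)^n\, dt. \]
\end{Lem}

\begin{proof}
Let
\[ Z_n(t) \coloneqq \prod_{i=1}^{n} \sqrt{\frac{f(X_i - t)}{f(X_i)}}. \]
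Then $Z_n(\hat{\theta}_n) \ge Z_n(0) = 1$, and $Z_n(t) \to 0$ as $|t| \to \infty$.
Since $|f'(x)/f(x)| = 2m|x|/(1+x^2) \le m$, we also have $|Z_n'| \le (mn/2) Z_n$.
If $|\hat{\theta}_n| > r$, then integrating $Z_n'$ from $\hat{\theta}_n$ to infinity, away from the origin, gives
\[ 1 \le Z_n(\hat{\theta}_n) \le \int_{|t| > r} |Z_n'(t)|\, dt \le \frac{mn}{2} \int_{|t| > r} Z_n(t)\, dt. \]
By independence, $E[Z_n(t)] = A(t)^n$.
Markov's inequality and Tonelli's theorem finish the proof.
\end{proof}

\begin{Lem}\label{lem:affinity}
\textup{(i)} If $0 < \lambda < \kappa_m$, then $A(t) \le t^{-\lambda}$ for all large $t$.

\noindent\textup{(ii)} If $\epsilon > 0$, then $q_{\epsilon} \coloneqq \sup_{t \ge \epsilon} A(t) < 1$.
\end{Lem}

\begin{proof}
(i) Let $t > 0$.
The integrand defining $A(t)$ is symmetric about $x = t/2$.
For $x \le t/2$ we have $|x-t| \ge \max\{t/2, |x|\}$, and so, as $\lambda < m$,
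\[ (1+(x-t)^2)^{-m/2} \le (t/2)^{-\lambda} (1+x^2)^{-(m-\lambda)/2}. \]
Therefore
\[ A(t) \le 2 c_m (t/2)^{-\lambda} \int_{\mathbb{R}} (1+x^2)^{-m+\lambda/2}\, dx, \]
and the integral is finite because $\lambda < 2m-1$.
Applying this bound with a slightly larger $\lambda$ absorbs the constant.

(ii) We have $A(t) = 1 - \frac{1}{2} \| \sqrt{f} - \sqrt{f(\cdot - t)} \|_{L^2}^2$.
Thus $A$ is continuous and $A(t) < 1$ for $t \ne 0$.
By (i), $A(t) \to 0$ as $t \to \infty$, and the claim follows.
\end{proof}

By Lemma \ref{lem:affinity} (i), there is an integer $k \ge 1$ with $\int_0^{\infty} A(t)^k\, dt < \infty$.
For $\epsilon > 0$ and $n \ge k$, Lemma \ref{lem:key} yields
\begin{equation}\label{eq:exp-consistency}
P(|\hat{\theta}_n| > \epsilon) \le mn\, q_{\epsilon}^{\,n-k} \int_0^{\infty} A(t)^k\, dt,
\end{equation}
which is exponentially small.
Theorem \ref{thm:SLLN} now follows from the Borel--Cantelli lemma.

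\section{Proof of Theorem \ref{thm:CLT}}\label{sec:CLT}

We compare $\hat{\theta}_n$ with the average of the normalized scores.
The comparison is stated as a relative error, so that it applies on every scale and can be used again in Sections \ref{sec:LIL}, \ref{sec:BH} and \ref{sec:AE}.
Let
\[ \psi(x) \coloneqq -\frac{f'(x)}{I f(x)} = \frac{2m}{I} \cdot \frac{x}{1+x^2}, \qquad T_n \coloneqq \frac{1}{n} \sum_{i=1}^{n} \psi(X_i). \]
The functions $\psi$, $\psi'$ and $\psi''$ are bounded.
Symmetry, \eqref{eq:I} and integration by parts give, respectively,
\begin{equation}\label{eq:moments}
E[\psi(X_1)] = 0, \quad E[\psi(X_1)^2] = \frac{1}{I}, \quad E[\psi'(X_1)] = -\int_{\mathbb{R}} \psi f'\, dx = 1.
\end{equation}

\begin{Prop}[relative error]\label{prop:relative}
For each $\eta > 0$, the probability of the event
\[ \mathcal{B}_n(\eta) \coloneqq \left\{ |\hat{\theta}_n - T_n| > \eta |T_n| \right\} \]
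is exponentially small.
\end{Prop}

\begin{proof}
Let $J_n \coloneqq n^{-1} \sum_{i=1}^{n} \psi'(X_i)$ and $M \coloneqq \sup |\psi''|/2$.
As $\hat{\theta}_n$ is a critical point of the log-likelihood, $\sum_{i=1}^{n} \psi(X_i - \hat{\theta}_n) = 0$.
Taylor's formula then gives $|T_n - J_n \hat{\theta}_n| \le M \hat{\theta}_n^2$, so that
\[ |\hat{\theta}_n - T_n| \le \left( |J_n - 1| + M |\hat{\theta}_n| \right) |\hat{\theta}_n|. \]
Put $\delta \coloneqq \eta/(1+\eta)$.
By Hoeffding's inequality for $\psi'(X_i) - 1$ and by \eqref{eq:exp-consistency}, both terms in the parentheses are at most $\delta/2$ outside an event of exponentially small probability.
Outside that event,
\[ |\hat{\theta}_n - T_n| \le \delta |\hat{\theta}_n| \le \delta |\hat{\theta}_n - T_n| + \delta |T_n|, \]
which rearranges to $|\hat{\theta}_n - T_n| \le \eta |T_n|$.
\end{proof}

By \eqref{eq:moments}, $n E[T_n^2] = 1/I$.
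Hence, for $\epsilon, \eta > 0$, Chebyshev's inequality gives
\[ P\left( \sqrt{n}\, |\hat{\theta}_n - T_n| > \epsilon \right) \le P(\mathcal{B}_n(\eta)) + \frac{\eta^2}{I \epsilon^2}. \]
Letting $n \to \infty$ and then $\eta \to 0$ shows that $\sqrt{n}(\hat{\theta}_n - T_n) \to 0$ in probability.
Since $\sqrt{n}\, T_n$ converges in law to $N(0,1/I)$, so does $\sqrt{n}\, \hat{\theta}_n$.
This proves Theorem \ref{thm:CLT}.

\section{Proof of Theorem \ref{thm:LIL}}\label{sec:LIL}

Here the comparison is made along almost every sample path.
Let $b_n \coloneqq \sqrt{n/\log\log n}$ for $n \ge 3$.
The law of the iterated logarithm for $\psi(X_i)$ and $-\psi(X_i)$ shows that, almost surely, $(b_n T_n)_n$ is bounded and has upper limit $\sqrt{2/I}$.
By Proposition \ref{prop:relative} and the Borel--Cantelli lemma, almost surely, for each integer $j \ge 1$ we have $|\hat{\theta}_n - T_n| \le |T_n|/j$ for all large $n$.
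Thus $b_n (\hat{\theta}_n - T_n) \to 0$ almost surely, which proves Theorem \ref{thm:LIL}.

\section{Proof of Theorem \ref{thm:BH}}\label{sec:BH}

We transfer \eqref{eq:MD-iid} from $T_n$ to $\hat{\theta}_n$.
This gives (ii) at once, and (i) follows by a diagonal argument.
Write
\[ g(n,x) \coloneqq \frac{\log P(|\hat{\theta}_n| > x)}{n x^2}. \]

Suppose that $0 < x_n \to 0$ and $n x_n^2 \to \infty$, and let $0 < \eta < 1$.
Outside $\mathcal{B}_n(\eta)$ we have $(1-\eta)|T_n| \le |\hat{\theta}_n| \le (1+\eta)|T_n|$.
With $p_n^{\pm} \coloneqq P(|T_n| > x_n/(1 \pm \eta))$, it follows that
\[ p_n^{-} - P(\mathcal{B}_n(\eta)) \le P(|\hat{\theta}_n| > x_n) \le p_n^{+} + P(\mathcal{B}_n(\eta)). \]
By \eqref{eq:MD-iid} and \eqref{eq:moments},
\[ \lim_{n \to \infty} \frac{\log p_n^{\pm}}{n x_n^2} = -\frac{I}{2(1 \pm \eta)^2}. \]
In particular $p_n^{\pm} = e^{-o(n)}$, so Proposition \ref{prop:relative} gives $P(\mathcal{B}_n(\eta)) = o(p_n^{\pm})$.
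Hence the lower and upper limits of $g(n,x_n)$ lie between $-I/(2(1-\eta)^2)$ and $-I/(2(1+\eta)^2)$.
Letting $\eta \to 0$, we conclude that
\begin{equation}\label{eq:MD}
g(n,x_n) \to -\frac{I}{2} \quad \text{whenever } 0 < x_n \to 0 \text{ and } n x_n^2 \to \infty.
\end{equation}
The choice $x_n = \epsilon/a_n$ proves (ii).

Suppose that (i) fails.
Then there are $\delta > 0$ and positive numbers $\epsilon_k \to 0$ such that, for each $k$, the inequality $|g(n,\epsilon_k) + I/2| > \delta$ holds for infinitely many $n$.
Choose such an $n = n_k$ for each $k$, with $n_1 < n_2 < \cdots$ and $n_k \epsilon_k^2 \ge k$, and set $x_n \coloneqq \epsilon_k$ for $n_k \le n < n_{k+1}$.
Then $x_n \to 0$ and $n x_n^2 \to \infty$, but $|g(n_k, x_{n_k}) + I/2| > \delta$ for all $k$.
This contradicts \eqref{eq:MD}, and Theorem \ref{thm:BH} is proved.

\begin{Rem}
Ermakov \cite[Section 4]{Ermakov2025} also treats local Bahadur efficiency as a special case of efficiency for moderate deviations, in the context of lower bounds for arbitrary estimators.
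\end{Rem}

\section{Proof of Theorem \ref{thm:integrability}}\label{sec:integrability}

We only have to insert the decay of $A$ into Lemma \ref{lem:key}.
Let $\lambda \coloneqq (\beta + \kappa_m)/2$.
By Lemma \ref{lem:affinity} (i), there is $r_0 \ge 2$ such that $A(t) \le t^{-\lambda}$ for $t \ge r_0$.
For $r \ge r_0$ and $n \ge 2/(\lambda - \beta)$,
\[ P(|\hat{\theta}_n| > r) \le \frac{mn}{\lambda n - 1}\, r^{1 - \lambda n} \le \frac{2m}{\lambda}\, 2^{1 - (\lambda - \beta) n}\, r^{-\beta n}. \]
Choose $N \ge 2/(\lambda - \beta)$ so that the factor in front of $r^{-\beta n}$ is at most $1$ for $n \ge N$.
This gives the tail bound.
For $n \ge N$ and $0 < p < \beta n$, we then have
\begin{equation}\label{eq:Lp}
E\left[ |\hat{\theta}_n|^p \right] \le r_0^p + \int_{r_0}^{\infty} p\, r^{p-1-\beta n}\, dr \le r_0^p + \frac{p}{\beta n - p},
\end{equation}
and Theorem \ref{thm:integrability} is proved.

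\begin{Rem}\label{rem:sharp}
The threshold $\kappa_m$ cannot be raised.
Suppose that the tail bound holds for some $\beta > 0$, fix $n \ge N$, and let $r \to \infty$.

(i) The likelihood is strictly increasing to the left of $\min_i X_i$.
Hence $P(\hat{\theta}_n > r) \ge P(X_1 > r)^n$, which is of order $r^{-(2m-1)n}$.
Thus $\beta \le 2m-1$.

(ii) Let $k \coloneqq \lfloor n/2 \rfloor + 1$.
The event that $X_1, \dots, X_k$ lie in $[2r, 2r+1]$ and the other $n-k$ observations lie in $[0,1]$ has probability of order $r^{-2mk}$.
On this event the likelihood is of order $r^{-2m(n-k)}$ at $t = 2r$, and is $O(r^{-2mk})$ uniformly on $[-r,r]$.
As $k > n-k$, this forces $|\hat{\theta}_n| > r$ for large $r$.
Thus $\beta n \le 2mk \le m(n+2)$ for every $n \ge N$, and so $\beta \le m$.
\end{Rem}

\section{Proof of Theorem \ref{thm:AE}}\label{sec:AE}

Since $n E[T_n^2] = 1/I$, by the triangle inequality it is enough to show that $\sqrt{n}(\hat{\theta}_n - T_n) \to 0$ in $L^2$.
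Let $\eta > 0$.
We split the expectation according to whether $\mathcal{B}_n(\eta)$ occurs, and use the Cauchy--Schwarz inequality on that event:
\[ n E\left[ (\hat{\theta}_n - T_n)^2 \right] \le \frac{\eta^2}{I} + n\, E\left[ (\hat{\theta}_n - T_n)^4 \right]^{1/2} P(\mathcal{B}_n(\eta))^{1/2}. \]
The fourth moment stays bounded as $n \to \infty$, by \eqref{eq:Lp} and $|T_n| \le \sup|\psi|$.
The last term therefore tends to $0$ by Proposition \ref{prop:relative}.
As $\eta$ is arbitrary, Theorem \ref{thm:AE} follows.

\end{document}
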